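\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\JJ}{\mathbb J}
\newcommand{\PS}{\mathbb S}
\newcommand{\TT}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nW}[1]{\|#1\|_{W^2}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Rank inflation by short exponential sum preconditioners\\
for radiative transfer in plane-parallel geometry}
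\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank solver of Bachmayr, Bardin and Schlottbom for the radiative transfer equation in a slab controls the energy norm through a change of variables given by an exponential sum. Its ranks are quasi-optimal for the transformed solution. We determine how far this is from quasi-optimality for the solution itself. On discretizations that resolve a small tolerance $\eta$, every spectrally equivalent exponential sum with positive weights and $O(\ln(1/\eta))$ terms forces rank at least $c\ln^2(1/\eta)$ on each smooth solution that is nondegenerate at a corner of the phase space. This includes solutions of rank one. For each fixed $r$ there are solutions of rank $r$ that require rank $c\,r\ln^2(1/\eta)$, and for the sum used in that solver this order is the worst possible. The loss can be avoided. We construct a preconditioner for which all iterates have ranks within a constant factor of the best approximation ranks in the energy norm, at a comparable tolerance. For the $P_N$ and $S_N$ finite element methods its Kronecker rank is logarithmic in the mesh size, which is the least possible order.
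\end{abstract}

\noindent\textbf{Key words.} radiative transfer, low-rank methods, exponential sums, preconditioning, rank lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08, 65F55, 65N22, 41A46

\section{Introduction}
Radiation in an isotropically scattering slab is described by an intensity that depends on the depth $z$ and on the direction cosine $\mu$. For a slab of unit thickness, the even part $u$ of the intensity solves the second-order form of the radiative transfer equation (RTE),
\begin{equation}\label{eq:rte}
-\partial_z\Big(\frac{\mu^2}{\sigma_t}\partial_z u\Big)+\sigma_t u=\sigma_s\int_0^1u(\cdot,\mu')\,d\mu'+q\quad\text{in }\Omega=(0,1)^2,
\end{equation}
with $u+\mu\sigma_t^{-1}\partial_nu=g$ at $z=0,1$. A tensor product discretization turns $u$ into a matrix $\mathbf U$, and low-rank methods store such matrices in factored form.

Rank truncation is a Euclidean operation, whereas the energy norm of \eqref{eq:rte} is represented by a Kronecker sum $\JJ$. Bachmayr, Bardin and Schlottbom \cite{BBS} reconcile the two by substituting $\mathbf U=\Psi(\JJ)\bW$, where $\Psi$ is a short exponential sum that approximates $t^{-1/2}$ to a fixed relative accuracy. They compute $\bW$ by the soft-thresholded Richardson iteration of \cite{BS17}. If the singular values of the transformed Galerkin solution $\bW^*$ decay like $\exp(-ck^\beta)$, the ranks at accuracy $\varepsilon$ are $O(|\ln\varepsilon|^{1/\beta})$. This hypothesis concerns $\bW^*$, and it is pointed out in \cite[Sections 6.1 and 6.2]{BBS} that the behavior of $\bW^*$ is unknown even for the manufactured solutions tested there, one of which has rank one. For later low-rank solvers for the stationary RTE, based on source iteration, see \cite{GP25,HEGP26}.

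Exponential sum rescalings of this kind were introduced for elliptic problems by Bachmayr and Dahmen, who also explain that rescaling destroys separability \cite[Sections 2.2 and 2.3]{BD16}. For a multilevel preconditioner, Bachmayr and Kazeev \cite{BK20} assume approximability in the transformed variables and examine it numerically. Fractional powers of Kronecker sums generically have full Kronecker rank \cite{H26}, and their approximate ranks are studied in \cite{CR22,H26}. Upper bounds for general analytic kernels are given in \cite{W25}. None of these results yields a lower bound for $\bW^*$, which is governed by the kernel $1/\Psi(x+y)$. That kernel agrees with $\sqrt{x+y}$ only up to a constant factor, and so does the rank-two kernel $\sqrt x+\sqrt y$. We know of no earlier lower bound for the approximation ranks that an exponential sum preconditioner imposes on a solution.

In this paper we compare the least rank $r(u,\eta)$ of a discrete function within energy distance $\eta$ of $u$ with the corresponding least rank $r_\Psi(u,\eta)$ in the transformed variables. Let $\eta$ be small, and let the mesh parameters $J$ in space and $N$ in angle be at least $1/\eta$. Suppose that $\Psi$ has positive weights and $O(\ln(1/\eta))$ exponents in $[1,1/\eta]$, as the sum of \cite{BBS} does. We prove that
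\[
r_\Psi(u,\eta)\ge c\ln^2(1/\eta)
\]
for every $u\in C^4(\overline\Omega)$ such that $\partial_zu$ or $\partial_\mu\partial_zu$ is nonzero at $(0,0)$ (Theorem~\ref{thm:smooth}). For such solutions, among them the rank-one test case, the decay hypothesis of \cite{BBS} cannot hold uniformly in the mesh with any $\beta>1/2$. The loss is multiplicative: there are solutions of rank $r$ that need rank $c\,r\ln^2(1/\eta)$ (Theorem~\ref{thm:mult}). A matching upper bound shows that this is the worst case for the sum of \cite{BBS} (Theorem~\ref{thm:upper}).

The mechanism is that a short exponential sum which follows $t^{-1/2}$ over many scales must have complex zeros at a fixed proportion of those scales. Each zero is a pole of $1/\Psi$, and it forces a rank of order $\ln(1/\eta)$ at its own scale. We show that the contributions of well-separated scales add up.

We then remove the loss by changing the preconditioner. The new change of variables has Kronecker rank two, and its inverse has logarithmic Kronecker rank for the discretizations of \cite{BBS}. With it, every iterate of the same algorithm has rank $O(r(u,c\varepsilon))$ (Theorem~\ref{thm:stair}). No left-right preconditioner with bounded condition number is shorter in order of magnitude (Theorem~\ref{thm:length}).

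The paper is organized as follows. Section~\ref{sec:setting} fixes the setting and relates the ranks of the iterates to best approximation ranks. Section~\ref{sec:recip} proves a lower bound for reciprocals of exponential sums, which does not depend on the RTE. Section~\ref{sec:ranks} applies it to transformed solutions, and Section~\ref{sec:stair} constructs the new preconditioner. In Section~\ref{sec:examples} we return to the test cases of \cite{BBS}, and Section~\ref{sec:conclusion} discusses limitations.

\section{Galerkin approximation and transformed linear system}\label{sec:setting}

\subsection{Function spaces}
Let $W^2$ be the space of $v\in L^2(\Omega)$ with $\mu\partial_zv\in L^2(\Omega)$, with the inner product used in \cite{BBS},
\begin{equation}\label{eq:ip}
(v,v')_{W^2}=\int_0^1\Big[\big(v(\cdot,\mu),v'(\cdot,\mu)\big)_{L^2}+\mu^2\big(v(\cdot,\mu),v'(\cdot,\mu)\big)_{H^1}\Big]\,d\mu .
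\end{equation}
In Hilbert tensor products such as $H^1\otimes L^2$, the first factor refers to $z$. Note that $\nW v\le\sqrt2\,\|v\|_{H^1\otimes L^2}$.

Assume that $0\le\sigma_s,\sigma_t\in L^\infty(0,1)$ and that $\sigma_t-\sigma_s$ has a positive lower bound. By \cite[Section 2]{BBS}, the symmetric bilinear form $a_E$ of \eqref{eq:rte} then satisfies
\[
\gamma_1\nW v^2\le a_E(v,v)\le\gamma_2\nW v^2
\]
for some $\gamma_1,\gamma_2>0$. If $\sigma_t$ is Lipschitz continuous, every $u\in H^2\otimes H^1$ solves \eqref{eq:rte} for suitable square-integrable data $q,g$. All our examples belong to this space.

\subsection{Galerkin approximation}
We discretize with $V_J\otimes V_N$, where $V_J\subset H^1(0,1)$ and $V_N\subset L^2(0,1)$ are finite-dimensional, and put $M=\min\{J,N\}$. The following is assumed throughout.

\begin{assumption}\label{ass:approx}
There is a constant $C_A$ such that the $H^1$-orthogonal projection $\Pi_J$ onto $V_J$ and the $L^2$-orthogonal projection $\Pi_N$ onto $V_N$ satisfy
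\[
\|a-\Pi_Ja\|_{H^1}\le C_AJ^{-1}\|a\|_{H^2},\qquad \|b-\Pi_Nb\|_{L^2}\le C_AN^{-1}\|b\|_{H^1}.
\]
\end{assumption}

This covers both methods of \cite{BBS}. They use linear finite elements on $J$ equal cells in $z$, together with even polynomials of degree less than $N$ ($P_N$-FEM) or piecewise constants on $N$ equal cells ($S_N$-FEM) in $\mu$. The projection $\Pi_J\otimes\Pi_N$ does not increase ranks, and
\begin{equation}\label{eq:proj}
\nW{v-(\Pi_J\otimes\Pi_N)v}\le 3C_AM^{-1}\|v\|_{H^2\otimes H^1}.
\end{equation}

We choose an $H^1$-orthonormal basis of $V_J$ and an $L^2$-orthonormal basis of $V_N$, and identify discrete functions with their coefficients. Let $\bX$ be the $L^2$ mass matrix of $V_J$, and let $\bY$ be the mass matrix of $V_N$ with weight $\mu^2$. Then
\[
\nW\bV=\nF{\JJ^{1/2}\bV},\qquad \JJ\bV=\bX\bV+\bV\bY .
\]
The extreme eigenvalues of $\JJ$ are denoted by $\lambda$ and $\Lambda$, so that $0<\lambda\le\Lambda\le2$.

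We shall probe $\JJ$ with approximate eigenvectors. For $k\ge1$ let
\[
x_k=(1+\pi^2k^2)^{-1},\qquad e_k(z)=\sqrt{2x_k}\cos(k\pi z).
\]
The $e_k$ are orthonormal in $H^1$, and $(a,e_k)_{L^2}=x_k(a,e_k)_{H^1}$ for all $a\in H^1$. Given a width $w$, let $\chi_{\bar\mu}\ge0$ be the $L^2$-normalized hat function with support $[\bar\mu,\bar\mu+w]$. Put $\bp_k=\Pi_Je_k$ and $\bq_{\bar\mu}=\Pi_N\chi_{\bar\mu}$.

\begin{lemma}\label{lem:eig}
Let $0<w\le1/2$, $M\ge w^{-2}$, $1\le k\le1/w$ and $0\le\bar\mu\le1/2$. Then, with $C$ depending only on $C_A$,
\[
\|e_k-\bp_k\|_{H^1}+\|\chi_{\bar\mu}-\bq_{\bar\mu}\|_{L^2}+\|\bX\bp_k-x_k\bp_k\|_2+\|\bY\bq_{\bar\mu}-\bar\mu^2\bq_{\bar\mu}\|_2\le Cw .
\]
\end{lemma}

\begin{proof}
The first two terms are bounded by Assumption~\ref{ass:approx}, since $\|e_k\|_{H^2}\le Ck$ and $\|\chi_{\bar\mu}\|_{H^1}\le C/w$. The matrix $\bX$ is the compression to $V_J$ of the operator on $H^1$ that represents the $L^2$ inner product. This operator has norm one and eigenpairs $(x_k,e_k)$, which bounds the third term. Likewise, $\bY$ is the compression of multiplication by $\mu^2$, and $\|(\mu^2-\bar\mu^2)\chi_{\bar\mu}\|_{L^2}\le2w$.
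\end{proof}

\subsection{Rank controlled iteration}
For $\kappa>1$, a linear map $\PS$ of the space of coefficient matrices into itself is called a \emph{$\kappa$-preconditioner} if
\[
\kappa^{-1}\nF\bW\le\nW{\PS\bW}\le\kappa\nF\bW\quad\text{for all }\bW .
\]
Its \emph{Kronecker rank} is the least $m$ for which it can be written as $\PS\bW=\sum_{i=1}^m\mathbf A_i\bW\mathbf B_i^T$. With $\min\emptyset=\infty$, the quantities to be compared are
\[
r(u,\eta)=\min\{\rank\bV:\nW{u-\bV}\le\eta\},\qquad
r_\PS(u,\eta)=\min\{\rank\bW:\nW{u-\PS\bW}\le\eta\}.
\]

Let $u$ solve \eqref{eq:rte}, let $u_{J,N}$ be its Galerkin approximation, and let $\mathbb E$ represent $a_E$. Then $\bW^*=\PS^{-1}u_{J,N}$ solves a system $\mathbb A\bW^*=\mathbf F$, where $\mathbb A=\PS^T\mathbb E\PS$ has its spectrum in $[\gamma_-,\gamma_+]=[\gamma_1\kappa^{-2},\gamma_2\kappa^2]$. Put $\omega=2/(\gamma_++\gamma_-)$ and $\varrho=(\gamma_+-\gamma_-)/(\gamma_++\gamma_-)$.

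The algorithm STSolve of \cite{BBS,BS17} has parameters $\nu,\theta\in(0,1)$ and starts from $\bW_0=0$ and $\delta_0\ge\omega\nF{\mathbf F}$. As long as $\mathbf R_k=\mathbb A\bW_k-\mathbf F$ has norm greater than $\gamma_-\varepsilon$, it computes
\[
\bW_{k+1}=\mathcal S_{\delta_k}(\bW_k-\omega\mathbf R_k),
\]
where $\mathcal S_\delta$ replaces each singular value $\sigma$ by $\max\{\sigma-\delta,0\}$. It sets $\delta_{k+1}=\theta\delta_k$ if
\begin{equation}\label{eq:test}
\nF{\bW_{k+1}-\bW_k}\le\frac{(1-\varrho)\nu}{\gamma_+\varrho}\nF{\mathbf R_{k+1}},
\end{equation}
and $\delta_{k+1}=\delta_k$ otherwise. We use the following facts from \cite[Lemma 4.1 and Theorem 5.1]{BS17}, also stated in \cite[Section 4.1]{BBS}. The algorithm terminates, and its output satisfies $\nF{\bW^\varepsilon-\bW^*}\le\varepsilon$. For fixed $\delta$ the step is a contraction with factor $\varrho$, and its fixed point $\bW^{(\delta)}$ satisfies
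\begin{equation}\label{eq:fix}
\nF{\bW^{(\delta)}-\bW^*}\le\frac{E(\delta)}{1-\varrho},\qquad E(\delta)^2=\sum_i\min\{\sigma_i(\bW^*),\delta\}^2 .
\end{equation}
The next lemma shows that $r_\PS$ governs the algorithm from both sides. Its proof adapts the argument of \cite{BS17} so that no decay hypothesis is needed.

\begin{lemma}\label{lem:iter}
There are $c,C>0$, depending only on $\gamma_1,\gamma_2,\kappa,\nu,\theta$, such that
\[
r_\PS\big(u,\kappa\varepsilon+\nW{u-u_{J,N}}\big)\le\rank\bW^\varepsilon\le\max_k\rank\bW_k\le C\,r_\PS(u,c\varepsilon).
\]
\end{lemma}

\begin{proof}
Only the last inequality needs a proof. If \eqref{eq:test} holds, then
\[
\nF{\bW_{k+1}-\bW^{(\delta_k)}}\le\frac{\varrho}{1-\varrho}\nF{\bW_{k+1}-\bW_k}\le\nu\nF{\bW_{k+1}-\bW^*}.
\]
Together with \eqref{eq:fix} and $\theta E(\delta_k)\le E(\delta_{k+1})$, this gives $\nF{\bW_{k+1}-\bW^*}\le CE(\delta_{k+1})$. Condition \eqref{eq:test} holds for $k=0$, because $\bW_1=0$. Between two reductions of the threshold, the distance to the current fixed point does not increase. Hence there is $C_0$ with
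\[
\nF{\bW_k-\bW^*}\le C_0E(\delta_k)\quad\text{for all }k\ge1 .
\]

Let $s=r_\PS(u,c\varepsilon)<\infty$ be attained by $\bV$. Since $u_{J,N}$ is the $a_E$-orthogonal projection of $u$, we have $\tau:=\nF{\bW^*-\bV}\le\kappa(\gamma_2/\gamma_1)^{1/2}c\varepsilon$. Choose $c$ so that $\tau\le\gamma_-\varepsilon/(2C_0\gamma_+)$. If step $k\ge1$ is carried out, then $\nF{\bW_k-\bW^*}>\gamma_-\varepsilon/\gamma_+$, and thus
\[
4\tau^2<E(\delta_k)^2\le s\delta_k^2+\tau^2 .
\]
It follows that $\mathbf Z=\bW_k-\omega\mathbf R_k$ satisfies $\nF{\mathbf Z-\bV}\le C_0E(\delta_k)+\tau\le C\sqrt s\,\delta_k$. At most $s+\nF{\mathbf Z-\bV}^2/\delta_k^2\le Cs$ singular values of $\mathbf Z$ exceed $\delta_k$.
\end{proof}

\section{Reciprocals of exponential sums}\label{sec:recip}
An \emph{exponential sum} is a finite sum $\Psi(t)=\sum_i\alpha_ie^{-\rho_it}$ with real weights $\alpha_i$ and exponents $\rho_i>0$. We call it \emph{$\kappa$-stable} on an interval $I\subset(0,\infty)$ if
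\begin{equation}\label{eq:stable}
\kappa^{-1}t^{-1/2}\le\Psi(t)\le\sum_i|\alpha_i|e^{-\rho_it}\le\kappa t^{-1/2}\quad\text{for all }t\in I .
\end{equation}
For positive weights this says only that $\Psi(t)$ is within a factor $\kappa$ of $t^{-1/2}$. We write $F=1/\Psi$ and $\HH=\{t\in\mathbb C:\operatorname{Re}t>0\}$. For Harnack's inequality, the Herglotz representation and the two-constants theorem we refer to \cite{R95}.

\begin{lemma}\label{lem:taylor}
Let $\Psi$ be $\kappa$-stable on $[t/2,t]$ and put $\theta_\kappa=1/(8\kappa^2)$. Then $|\Psi(s)|\le\sqrt2\kappa t^{-1/2}$ for $\operatorname{Re}s\ge t/2$, and $|F(s)|\le2\kappa\sqrt t$ for $|s-t|\le\theta_\kappa t$. Consequently $|F'(t)|\le2\kappa/(\theta_\kappa\sqrt t)$ and
\begin{equation}\label{eq:taylor}
\Big|F(s)-\sum_{k<n}\frac{F^{(k)}(t)}{k!}(s-t)^k\Big|\le4\kappa\sqrt t\,\Big(\frac{|s-t|}{\theta_\kappa t}\Big)^n\quad\text{for }|s-t|\le\theta_\kappa t/2 .
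\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:stable} at $t/2$. For $|s-t|\le\theta_\kappa t$, Cauchy's estimates on the disc of radius $t/2$ give
\[
|\Psi(s)-\Psi(t)|\le\sqrt2\kappa t^{-1/2}\frac{2\theta_\kappa}{1-2\theta_\kappa}\le\frac{t^{-1/2}}{2\kappa}.
\]
This bounds $F$, and Cauchy's estimates for $F$ give the rest.
\end{proof}

\subsection{Zeros and determinants}
The function $t^{-1/2}$ has no zeros. A series of exponentials cannot imitate it in this respect, because it is almost periodic on vertical lines. The link between zeros and the growth of almost periodic functions is classical \cite{JT45}, and we give a direct proof of the case we need.

\begin{lemma}\label{lem:zero}
Let $f(t)=\sum_i\alpha_ie^{-\rho_it}$ be a countable series, with real $\alpha_i$ and $\rho_i>0$, that satisfies \eqref{eq:stable} on $(0,\infty)$. Then $f$ has a zero in $\HH$.
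\end{lemma}

\begin{proof}
Otherwise $v=\ln(\kappa/|f|)$ is harmonic and nonnegative for $\operatorname{Re}t>1$. The series for $f(2+\mathrm i\tau)$ converges uniformly in $\tau\in\mathbb R$, so this function is almost periodic. In particular, the set of $\tau$ with $|f(2+\mathrm i\tau)|\ge f(2)/2$ meets every interval of some fixed length. By Harnack's inequality, $v$ is bounded on the line $\operatorname{Re}t=2$.

By the Herglotz representation in $\operatorname{Re}t>2$, the function $v$ is the sum of $b(\operatorname{Re}t-2)$, with $b\ge0$, and the Poisson integral of its boundary values. Thus $v(t)=bt+O(1)$ as $t\to+\infty$. But \eqref{eq:stable} gives $v(t)=\frac12\ln t+O(1)$, a contradiction.
\end{proof}

The next lemma converts one complex zero into large determinants of every size at real points.

\begin{lemma}\label{lem:det}
Let $f$ be holomorphic in $\HH$ and positive on $(0,\infty)$, with a zero $p\in\HH$. Let holomorphic functions $g_m$ converge to $f$ locally uniformly in $\HH$. Then there are $C$ and $m_0$ such that, for all $m\ge m_0$ and $n\ge1$, there exist $\xi_1,\dots,\xi_n,\upsilon_1,\dots,\upsilon_n\in[1,2]$ with
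\[
\Big|\det\big[1/g_m(\xi_i+\upsilon_j)\big]_{i,j=1}^n\Big|\ge e^{-Cn^2}.
\]
\end{lemma}

\begin{proof}
All constants below are independent of $m$ and $n$. Choose $a\in(0,1/4]$ such that the disc $|t-p|\le3a$ lies in $\HH\setminus\mathbb R$ and contains no other zero of $f$. Let $k$ be the multiplicity of $p$, and write $g=g_m$ for large $m$. By Hurwitz's theorem, $g$ has exactly $k$ zeros $p_1,\dots,p_k$ in this disc, all within distance $a$ of $p$. The minimum modulus principle gives $|g(t)|\ge c\prod_l|t-p_l|$ on the disc.

For every $\zeta\in\mathbb C$, the mean of $\ln|s-\zeta|$ over $s\in[0,a]$ is at least $\ln(a/2)-1$. Averaging over $[0,a]^n$, we therefore find $s_1,\dots,s_n\in[0,a]$ with
\begin{equation}\label{eq:avg}
\prod_{i\ne j}|g(p_1+s_i-s_j)|\ge e^{-Cn^2}.
\end{equation}
Clearing the denominators of the determinant defines the function
\[
H(\zeta)=\det\Big[\frac1{g(\zeta+s_i-s_j)}\Big]\prod_{i,j}g(\zeta+s_i-s_j)
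=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{(i,j):\,j\ne\pi(i)}g(\zeta+s_i-s_j),
\]
where $\pi$ runs over all permutations. It is holomorphic for $\operatorname{Re}\zeta>a$. Every term with $\pi\ne\mathrm{id}$ contains the factor $g(\zeta)$ and vanishes at $p_1$. So $|H(p_1)|\ge e^{-Cn^2}$ by \eqref{eq:avg}.

Fix an open rectangle $D$, with closure in $\{\operatorname{Re}\zeta>a\}$, that contains $I=[5/2,3]$ and the disc $|\zeta-p|\le a$. On $D$ we have $|H|\le n!\,C^{n^2}\le e^{C'n^2}$. The harmonic measure of $I$ in $D\setminus I$ has a positive lower bound on that disc. Hence the two-constants theorem gives $\zeta\in I$ with $|H(\zeta)|\ge e^{-C''n^2}$. Take $\xi_i=\zeta-3/2+s_i$ and $\upsilon_j=3/2-s_j$, and use that $0<|g|\le C$ on $[2,4]$.
\end{proof}

\subsection{A single scale}
A compactness argument makes the estimate uniform over all stable sums whose exponents do not cluster near the scale considered.

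\begin{proposition}\label{prop:single}
For all $\kappa>1$ and $K'\ge1$ there is an integer $C_1\ge2$ with the following property. Let the exponential sum $g$ be $\kappa$-stable on $[e^{-C_1},e^{C_1}]$, with at most $K'j$ exponents in $[e^{-j},e^j]$ for $j=1,\dots,C_1$. Then for each $d\ge1$ there are $\xi_i,\upsilon_j\in[1,2]$ such that
\[
\sigma_d\Big(\big[1/g(\xi_i+\upsilon_j)\big]_{i,j=1}^{2d}\Big)\ge e^{-C_1d}.
\]
\end{proposition}

\begin{proof}
Suppose that, for every $m\ge2$, the sum $g_m$ is a counterexample for $C_1=m$. Write $g_m(t)=\int e^{-\rho t}\,d\alpha_m(\rho)$ with a signed atomic measure $\alpha_m$. For fixed $t>0$ and large $m$, we have $\int e^{-\rho t}\,d|\alpha_m|\le\kappa t^{-1/2}$.

A subsequence therefore converges vaguely on $[0,\infty)$ to a measure $\alpha$ that satisfies this bound for all $t>0$. In particular, $\alpha$ has no mass at $0$. Its support has at most $K'j$ points in $(e^{-j},e^j)$ for every $j$, so $\alpha$ is atomic. The tails are uniformly small, since
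\[
\int_{\rho>s}e^{-\rho t}\,d|\alpha_m|\le e^{-st/2}\kappa(t/2)^{-1/2}.
\]
Thus the subsequence of $g_m$ converges locally uniformly in $\HH$ to the Laplace transform $f$ of $\alpha$. Lemma~\ref{lem:zero} shows that $f$ has a zero.

Apply Lemma~\ref{lem:det} with $n=2d$. The resulting matrix has entries in $(0,2\kappa]$, so $\sigma_1\le4\kappa d$. From $\sigma_1^d\sigma_d^d\ge e^{-4Cd^2}$ we get $\sigma_d\ge e^{-4Cd}/(4\kappa d)$. For large $m$ this is at least $e^{-md}$ for all $d$, contrary to the choice of $g_m$.
\end{proof}

\subsection{Summation over scales}
We call a subset of an interval $I\subset(0,\infty)$ \emph{$\ell$-dense} if, for every $t\in I$, it contains a point $x$ with $|\ln(x/t)|\le e^{-\ell}$. The next theorem allows $n$ independent copies of the kernel, as needed for solutions of higher rank.

\begin{theorem}\label{thm:kernel}
For all $\kappa>1$ and $K\ge1$ there are $c,\ell_0>0$ with the following property. Let $\ell\ge\ell_0$, and let $\Psi$ be $\kappa$-stable on $[e^{-\ell},1]$ with at most $K\ell$ exponents in $[1,e^\ell]$. Let $1\le n\le e^{\ell/2}$, and let $\mathcal X_\iota,\mathcal Y_\iota$, $1\le\iota\le n$, be $\ell$-dense in $[e^{-\ell},1/2]$. Then every real array $B$ satisfying
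\begin{equation}\label{eq:B}
\big|\Psi(x+y)\,B_{(\iota,x),(\iota',y)}-\delta_{\iota\iota'}\big|\le e^{-\ell}\quad\text{for all }\iota,\iota'\text{ and }x\in\mathcal X_\iota,\ y\in\mathcal Y_{\iota'}
\end{equation}
has rank at least $c\,n\ell^2$.
\end{theorem}

\begin{proof}
Throughout, $\ell$ is sufficiently large.

\emph{Step 1: choice of scales.} Put $K'=84K$ and take $C_1$ from Proposition~\ref{prop:single}. Call an integer $l\in[\ell/3,2\ell/3]$ \emph{bad} if, for some integer $1\le j\le\ell/3$, the interval $[l-j,l+j]$ contains more than $K'j$ of the numbers $\ln\rho_i$. Otherwise call it \emph{good}.

These intervals lie in $[0,\ell]$. By the Vitali covering lemma, they contain a disjoint subfamily whose threefold enlargements cover the bad integers. Each enlargement contains at most $7j$ integers, and the radii in the subfamily sum to at most $K\ell/K'$. So at most $\ell/12$ integers are bad, and at least $\ell/5$ are good.

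Fix an integer $G$ with $8e^{-G}/\theta_\kappa\le e^{-32C_1}$. Selecting every $G$th good integer gives $l_1<\dots<l_T$, with gaps at least $G$ and $\ell/(5G)\le T\le\ell$. Put
\[
t_a=e^{-l_a},\qquad s=\lfloor\ell/(16C_1)\rfloor,\qquad d=4s .
\]
Proposition~\ref{prop:single} applies to $g(t)=\sqrt{t_a}\,\Psi(t_at)$. It gives points $\xi_{ai},\upsilon_{aj}\in[1,2]$ such that
\[
\mathbf A_a=\big[t_a^{-1/2}F(t_a\xi_{ai}+t_a\upsilon_{aj})\big]_{i,j=1}^{2d}\quad\text{satisfies}\quad\sigma_d(\mathbf A_a)\ge e^{-\ell/4}.
\]

\emph{Step 2: decomposition.} Choose $x_{\iota ai}\in\mathcal X_\iota$ and $y_{\iota aj}\in\mathcal Y_\iota$ within logarithmic distance $e^{-\ell}$ of $t_a\xi_{ai}$ and $t_a\upsilon_{aj}$, respectively. Define a square matrix of size $2dnT$ by
\[
\widetilde{\mathbf B}_{(\iota,a,i),(\iota',b,j)}=(t_at_b)^{-1/4}B_{(\iota,x_{\iota ai}),(\iota',y_{\iota'bj})}.
\]
Its rank is at most that of $B$. We write $\widetilde{\mathbf B}=\mathbf D+\mathbf R+\mathbf E$, where $\mathbf D$ is block diagonal with $n$ copies of each $\mathbf A_a$, and $\mathbf R$ is defined next.

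The entries of $\mathbf R$ vanish unless $\iota=\iota'$ and $a\ne b$. Let $x=x_{\iota ai}$ and $y=y_{\iota bj}$. For $a<b$, the entry is
\[
(t_at_b)^{-1/4}\sum_{k<s}F^{(k)}(x)\,y^k/k!,
\]
and for $a>b$ we exchange the roles of $x$ and $y$. For fixed $(\iota,b)$, all entries with $a<b$ together form a matrix of rank at most $s$. The same holds for fixed $(\iota,a)$ and all entries with $b<a$. Hence $\rank\mathbf R\le2nTs$.

\emph{Step 3: the remainder.} Since $t_a/t_b\le e^{\ell/3}$, every entry has $(t_at_b)^{-1/4}\sqrt{x+y}\le Ce^{\ell/12}$. There are three contributions to the entries of $\mathbf E$.
\begin{itemize}
\item The error in \eqref{eq:B} contributes at most $Ce^{\ell/12}e^{-\ell}$.
\item Moving the points in the diagonal blocks contributes at most $Ce^{-\ell}$, by the bound on $F'$.
\item For $a<b$ we have $y/x\le8e^{-G}$, and $s\ge\ell/(32C_1)$. By \eqref{eq:taylor}, the Taylor remainder contributes at most $Ce^{\ell/12}e^{-\ell}$. The case $a>b$ is symmetric.
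\end{itemize}
Consequently
\[
\|\mathbf E\|_2\le2dnT\cdot Ce^{-11\ell/12}\le C\ell^2e^{-5\ell/12}<e^{-\ell/4}.
\]
The matrix $\mathbf D$ has at least $nTd=4nTs$ singular values of size $e^{-\ell/4}$ or more. So $\rank(\mathbf D+\mathbf E)\ge4nTs$, and $\rank\widetilde{\mathbf B}\ge2nTs\ge c\,n\ell^2$.
\end{proof}

\section{Ranks of the transformed solution}\label{sec:ranks}
If $\Psi$ is $\kappa$-stable on $[\lambda,\Lambda]$, then $\Psi(\JJ)$ is a $\kappa$-preconditioner. We abbreviate $r_\Psi=r_{\Psi(\JJ)}$. The lower bounds at accuracy $e^{-L}$ hold under the following hypothesis.

\begin{assumption}\label{ass:sum}
We have $L\ge1$ and $M\ge e^L$. The exponential sum $\Psi$ is $\kappa$-stable on $[\lambda,\Lambda]$ and has at most $KL$ exponents in $[1,e^L]$.
\end{assumption}

Subject to this, $\Psi$ may depend on the mesh, the tolerance and the solution.

\begin{remark}\label{rem:bbs}
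The sum used in \cite[Section 3]{BBS} is
\begin{equation}\label{eq:bbs}
\Psi(t)=\frac h{\sqrt\pi}\sum_{i=-i_1}^{i_2}e^{ih/2}\exp(-e^{ih}t),
\end{equation}
with fixed $h>0$, and with $i_1,i_2$ chosen so that $|\sqrt t\,\Psi(t)-1|\le\epsilon$ on $[\lambda,\Lambda]$ for a fixed $\epsilon<1$. It satisfies Assumption~\ref{ass:sum} for all $1\le L\le\ln M$, with $\kappa=1/(1-\epsilon)$ and $K=1+1/h$.

It is also stable on $[\lambda/2,\Lambda]$, with a constant depending only on $h$ and $\epsilon$. The lower bound follows because $\Psi$ is decreasing. The upper bound follows because $\sqrt t$ times the untruncated series is continuous and periodic in $\ln t$.
\end{remark}

\subsection{Sampling the transformed matrix}
Put
\[
\ell=L/140,\qquad w=e^{-70\ell},\qquad I=[e^{-8\ell},e^{-7\ell}/2],\qquad\hat u_k(\mu)=(u(\cdot,\mu),e_k)_{H^1}.
\]
Thus $w^2=e^{-L}$. The numerical exponents are chosen for convenience only.

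\begin{lemma}\label{lem:sample}
Let Assumption~\ref{ass:sum} hold with $L$ sufficiently large in terms of $C_A$. Let $u\in H^1\otimes L^2$ and $\nW{u-\Psi(\JJ)\bW}\le e^{-L}$. Then, for $x_k,\bar\mu^2\in I$,
\begin{equation}\label{eq:sample}
\Big|\Psi(x_k+\bar\mu^2)\,\bp_k^T\bW\bq_{\bar\mu}-\int_0^1\hat u_k\chi_{\bar\mu}\,d\mu\Big|\le Ce^{16\ell}w,
\end{equation}
where $C$ depends only on $\kappa$, $C_A$ and an upper bound for $\|u\|_{H^1\otimes L^2}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:eig}, with $\bar\mu=0$ and $k=\lfloor1/w\rfloor$ or $k=1$, shows that $\lambda\le Cw$ and $\Lambda\ge x_1-Cw$. Hence $\Psi$ is stable on $[e^{-8\ell},e^{-7\ell}]$. We also have $\nF\bW\le\kappa(\nW u+1)\le C$.

Put $t=x_k+\bar\mu^2$, $\mathbf Z=\bp_k\bq_{\bar\mu}^T$ and $\Phi(s)=s\Psi(s)$. The function $\Phi$ is bounded by $C$ on $[\lambda,\Lambda]$ and, by Lemma~\ref{lem:taylor}, on the disc $|s-t|\le t/2$. Thus $|\Phi(s)-\Phi(t)|\le C|s-t|/t$ on $[\lambda,\Lambda]$. Since $\nF{(\JJ-t)\mathbf Z}\le Cw$ by Lemma~\ref{lem:eig}, spectral calculus gives
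\[
(\Psi(\JJ)\bW,\mathbf Z)_{W^2}=\langle\bW,\Phi(\JJ)\mathbf Z\rangle_{\mathrm F}=t\,\Psi(t)\,\bp_k^T\bW\bq_{\bar\mu}+O(w/t).
\]
By the hypothesis and Lemma~\ref{lem:eig}, the left-hand side differs by $O(w)$ from
\[
(u,e_k\otimes\chi_{\bar\mu})_{W^2}=\int_0^1(x_k+\mu^2)\hat u_k\chi_{\bar\mu}\,d\mu=t\int_0^1\hat u_k\chi_{\bar\mu}\,d\mu+O(w).
\]
Here we used \eqref{eq:ip}. Dividing by $t\ge e^{-8\ell}$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:crit}
Let Assumption~\ref{ass:sum} hold, let $u\in H^1\otimes L^2$ and $n\le e^{\ell/2}$. For $1\le i\le n$, let $\mathcal X_i\subset\{x_k:k\ge1\}$ and $\mathcal Y_i$ be $\ell$-dense subsets of $I$. Suppose that there are numbers $\mathsf a_k,\mathsf b_{\bar\mu}$ such that, for all $x_k\in\mathcal X_i$ and $\bar\mu^2\in\mathcal Y_{i'}$,
\begin{equation}\label{eq:crit}
|\mathsf a_k\mathsf b_{\bar\mu}|\ge C_2^{-1}e^{-17\ell}\sqrt w,\qquad
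\Big|\frac1{\mathsf a_k\mathsf b_{\bar\mu}}\int_0^1\hat u_k\chi_{\bar\mu}\,d\mu-\delta_{ii'}\Big|\le C_2e^{-2\ell}.
\end{equation}
Then $r_\Psi(u,e^{-L})\ge c\,nL^2$ if $L\ge L_0$. Here $c>0$ depends only on $\kappa,K$, while $L_0$ also depends on $C_A$, $C_2$ and a bound for $\|u\|_{H^1\otimes L^2}$.
\end{lemma}

\begin{proof}
Let $\bW$ be as in Lemma~\ref{lem:sample}. The array with entries $\bp_k^T\bW\bq_{\bar\mu}/(\mathsf a_k\mathsf b_{\bar\mu})$ has rank at most $\rank\bW$. By \eqref{eq:sample} and \eqref{eq:crit}, it satisfies \eqref{eq:B} with the error $C(e^{33\ell}\sqrt w+e^{-2\ell})=2Ce^{-2\ell}\le e^{-\ell}$.

Multiply the points by $e^{7\ell}$ and the array by $e^{7\ell/2}$. Theorem~\ref{thm:kernel} then applies to the sum $e^{-7\ell/2}\Psi(e^{-7\ell}t)$, which is $\kappa$-stable on $[e^{-\ell},1]$ and has at most $140K\ell$ exponents in $[1,e^\ell]$.
\end{proof}

\subsection{Lower bounds}
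The high cosine coefficients of a smooth function are determined by its normal derivatives on the faces of the slab. They therefore have the product form required in \eqref{eq:crit}.

\begin{theorem}\label{thm:smooth}
Let $u\in C^4(\overline\Omega)$ satisfy
\begin{equation}\label{eq:nondeg}
\big(\partial_zu(0,0),\ \partial_\mu\partial_zu(0,0)\big)\ne(0,0).
\end{equation}
There are $c=c(\kappa,K)>0$ and $L_0=L_0(\kappa,K,C_A,u)$ such that, whenever Assumption~\ref{ass:sum} holds with $L\ge L_0$,
\[
r_\Psi(u,e^{-L})\ge cL^2 .
\]
\end{theorem}

\begin{proof}
Put $b_\pm=\pm\partial_zu(1,\cdot)-\partial_zu(0,\cdot)$. Four integrations by parts give, uniformly in $\mu$,
\[
\hat u_k(\mu)=\sqrt{2/x_k}\int_0^1u(z,\mu)\cos(k\pi z)\,dz=\mathsf a_k\big(b_\pm(\mu)+O(k^{-2})\big),\qquad\mathsf a_k=\frac{\sqrt{2/x_k}}{\pi^2k^2},
\]
where the sign is that of $(-1)^k$. Since $b_++b_-=-2\partial_zu(0,\cdot)$, one of these two functions, call it $b$, has $(b(0),b'(0))\ne(0,0)$. On some interval $(0,\mu_1)$ it has constant sign and satisfies $|b(\mu)|\ge c'\mu$.

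Let $\mathcal X_1$ consist of the $x_k\in I$ with $k$ of the corresponding parity, and let $\mathcal Y_1=I$. The logarithmic gaps in $\mathcal X_1$ are $O(1/k)=O(e^{-7\ell/2})$, so $\mathcal X_1$ is $\ell$-dense. With $\mathsf b_{\bar\mu}=\int b\chi_{\bar\mu}\,d\mu$, we have $\mathsf a_k\ge e^{-4\ell}$ and $|\mathsf b_{\bar\mu}|\ge c''e^{-4\ell}\sqrt w$. The relative error in \eqref{eq:crit} is $O(k^{-2}e^{4\ell})=O(e^{-3\ell})$. Lemma~\ref{lem:crit} applies with $n=1$.
\end{proof}

To multiply the loss, we interlace many rank-one terms in frequency and in angle.

\begin{theorem}\label{thm:mult}
For every sequence $1\ge\tau_1\ge\tau_2\ge\dots\ge0$ there is a function $u=\sum_i\tau_i\,a_i\otimes b_i$ in $H^2\otimes H^1$, independent of the discretization and of $\Psi$, with the following properties.
\begin{enumerate}
\item[(i)] $r\big(u,C(\tau_{n+1}+M^{-1})\big)\le n$ for all $n\ge0$.
\item[(ii)] If Assumption~\ref{ass:sum} holds with $L\ge L_0$, then
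\[
r_\Psi(u,e^{-L})\ge c\,nL^2\quad\text{for every }n\le e^{L/280}\text{ with }\tau_n\ge e^{-L/140}.
\]
\end{enumerate}
The positive constants $c,C,L_0$ depend only on $\kappa,K,C_A$.
\end{theorem}

\begin{proof}
The sets of integers $\mathcal K_i=\{s^2+i:s\in\mathbb N,\ s\ge i\}$, $i\ge1$, are disjoint. Define
\[
a_i=\sum_{k\in\mathcal K_i}k^{-2}e_k,\qquad
O_i=\bigcup_{k\in\mathcal K_i}\Big(\frac1{k+1},\frac1k\Big),\qquad
b_i(\mu)=\operatorname{dist}(\mu,\mathbb R\setminus O_i).
\]
The $e_k$ are orthogonal in $H^2$, so $\|a_i\|_{H^2}^2\le C\sum_kk^{-2}\le C$. The sets $O_i$ are disjoint, and $|b_i|,|b_i'|\le1$. Hence
\[
\Big\|\sum_{i>n}\tau_i\,a_i\otimes b_i\Big\|_{H^2\otimes H^1}\le C\tau_{n+1}\quad\text{for all }n\ge0 .
\]
Projecting the first $n$ terms and using \eqref{eq:proj} proves (i).

For (ii), let $\mathcal X_i=\{x_k:k\in\mathcal K_i\}\cap I$. Let $\mathcal Y_i$ consist of those $\bar\mu^2\in I$ for which $\bar\mu$ is the midpoint of a component of $O_i$. The indices $k$ involved lie between $c'e^{7\ell/2}$ and $e^{4\ell}$. For $i\le n$, the set $\mathcal K_i$ begins at $i^2+i\le2e^\ell$, and its logarithmic gaps near $k$ are $O(k^{-1/2})=O(e^{-7\ell/4})$. So $\mathcal X_i$ and $\mathcal Y_i$ are $\ell$-dense.

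For $\bar\mu^2\in\mathcal Y_{i'}$, the component containing $\bar\mu$ has length at least $e^{-8\ell}$, which is much larger than $w$. Thus $\chi_{\bar\mu}$ is supported in $O_{i'}$, and $\mathsf b_{\bar\mu}=\int b_{i'}\chi_{\bar\mu}\,d\mu\ge c'e^{-8\ell}\sqrt w$. For $x_k\in\mathcal X_i$, we have $\hat u_k=\mathsf a_kb_i$ with $\mathsf a_k=\tau_ik^{-2}\ge e^{-9\ell}$. Therefore $\int\hat u_k\chi_{\bar\mu}\,d\mu=\mathsf a_k\mathsf b_{\bar\mu}\delta_{ii'}$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\subsection{A matching upper bound}
The converse requires neither smoothness of $u$ nor a relation between the mesh and the tolerance.

\begin{theorem}\label{thm:upper}
Let $\Psi$ be $\kappa$-stable on $[\lambda/2,\Lambda]$. If $\nW u\le1$, $0<\eta\le1/2$ and $1\le r=r(u,\eta)<\infty$, then
\[
r_\Psi(u,2\eta)\le C\,r\ln^2(r/\eta),
\]
where $C$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
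First let $\bV=\mathbf a\mathbf b^T$ with unit vectors $\mathbf a,\mathbf b$. Put $\delta=\nW\bV^2$ and let $0<\zeta\le1/2$. We work in eigenbases of $\bX$ and $\bY$, and label the entries by the eigenvalues $x$ and $y$, repeated according to multiplicity. Then $F(\JJ)\bV$ has entries $F(x+y)a_xb_y$, and $\sum xa_x^2+\sum yb_y^2=\delta$.

By Markov's inequality and $F(t)\le\kappa\sqrt t$, the block where both $x$ and $y$ exceed $\delta\zeta^{-2}$ has Frobenius norm at most $\kappa\zeta\sqrt\delta$. We discard it.

The rows with $x\le\delta\zeta^{-2}$ are divided into groups. The first group contains all $x\le\delta\zeta^2$. The others form $O(\ln(1/\zeta))$ groups, within each of which the ratio of any two eigenvalues is at most $1+\theta_\kappa/2$. Let $x'$ be the least eigenvalue in a group. In the first group, replace $F(x+y)$ by $F(x'+y)$. The bound on $F'$ shows that the error is at most $C\zeta\sqrt\delta$. In each other group, use $\lceil\log_2(1/\zeta)\rceil$ terms of the Taylor series at $x'+y$. Each term is separable, and by \eqref{eq:taylor} the error is at most $C\zeta\sqrt{x+y}$.

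The remaining entries have $y\le\delta\zeta^{-2}$ and are treated in the same way by columns. We obtain an approximation of $F(\JJ)\bV$ with rank at most $C\ln^2(1/\zeta)$ and Frobenius error at most $C\zeta\nW\bV$.

Now let $\bV$ attain $r(u,\eta)$. The $r$ terms of its singular value decomposition are orthogonal in $W^2$, because both their left factors and their right factors are orthogonal. Their $W^2$-norms therefore sum to at most $\sqrt r\,\nW\bV\le2\sqrt r$. Apply the first part to each term with $\zeta=c\eta/\sqrt r$.
\end{proof}

\section{Preconditioning via rounded directions}\label{sec:stair}

\subsection{Construction and rank control}
We replace $\sqrt{x+y}$ by $\sqrt x+\sqrt y$, which has rank two, and round $\sqrt y$ to a geometric grid so that the reciprocal has low rank as well. Scalings that are constant on dyadic levels are familiar from wavelet preconditioning, see \cite{BD16}. Combining the two steps controls the change of variables and its inverse together.

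Fix $Q\ge2$. Let $d(y)$ be the least integer power of $Q$ that is at least $\sqrt{\max\{y,\lambda\}}$, and define
\begin{equation}\label{eq:T}
\TT\bV=\bX^{1/2}\bV+\bV d(\bY).
\end{equation}

\begin{theorem}\label{thm:stair}
The map $\PS=\TT^{-1}$ is a $(1+Q)$-preconditioner of Kronecker rank at most
\[
2+\frac{\ln(\Lambda/\lambda)}{2\ln Q}.
\]
It satisfies $r_\PS(u,\eta)\le2r(u,\eta)$ for all $u\in W^2$ and $\eta>0$. With this preconditioner, all iterates of STSolve for the solution $u$ and the tolerance $\varepsilon$ satisfy
\[
\rank\bW_k\le C\,r(u,c\varepsilon),
\]
where $c,C>0$ depend only on $\gamma_1,\gamma_2,Q,\nu,\theta$.
\end{theorem}

\begin{proof}
For eigenvalues $x$ of $\bX$ and $y$ of $\bY$, we have $\max\{y,\lambda\}\le x+y$. Hence
\[
\sqrt{x+y}\le\sqrt x+d(y)\le(1+Q)\sqrt{x+y},
\]
which gives the norm equivalence. The matrix $d(\bY)$ has at most $2+\ln(\Lambda/\lambda)/(2\ln Q)$ distinct eigenvalues $d_l$. With the corresponding spectral projections $\mathbf P_l$,
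\[
\PS\bW=\sum_l(\bX^{1/2}+d_l\mathbf I)^{-1}\bW\mathbf P_l .
\]
Finally, $\rank\TT\bV\le2\rank\bV$, and Lemma~\ref{lem:iter} gives the last assertion.
\end{proof}

For the $P_N$-FEM and $S_N$-FEM methods, $\lambda\ge c(J^{-2}+N^{-4})$ by \cite[Section 5]{BBS}. The Kronecker rank is then $O(1+\ln M/\ln Q)$. For fixed $Q$ this is the same order as for \eqref{eq:bbs}.

\begin{remark}[Realization by sweeps]
For linear elements on $J$ equal cells, no matrix function in $z$ is needed. Let $d=d(y)$ now be the least integer power of two that is at least $\max\{\sqrt y,1/J\}$. Let $z_j$ be the cell midpoints, and define
\[
T_dv=\Big(\sqrt{2d}\,v(0),\ \big(J^{-1/2}(v+dv')(z_j)\big)_{j=1}^J\Big),\qquad v\in V_J .
\]
This is the diamond difference discretization of transport in the direction $d$, and it is bidiagonal in the nodal values. The mixed terms telescope, which gives
\[
\|T_dv\|_2^2=\|v\|_{L^2}^2+\Big(d^2-\frac1{12J^2}\Big)\|v'\|_{L^2}^2+d\big(v(0)^2+v(1)^2\big).
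\]
By the multiplicative trace inequality and the inverse inequality, this is equivalent to $\|v\|_{L^2}^2+y\|v\|_{H^1}^2$ with absolute constants. Let $\TT$ act as $T_{d(y)}$ on the eigencomponent $y$ of $\bY$. Then $\rank\TT\bV\le2\rank\bV+1$, and $\TT^{-1}$ is a sum of $O(\ln M)$ Kronecker products whose spatial factors cost $O(J)$ operations per vector. The bound on the iterates in Theorem~\ref{thm:stair} holds for this choice too.
\end{remark}

\subsection{Optimality of the Kronecker rank}
The next bound assumes neither symmetry of $\PS$ nor commutativity with $\JJ$. The last step of its proof is a trace argument for the positive semidefinite rank, due to Lee, Wei and de Wolf \cite[Theorem 24]{LWW}.

\begin{theorem}\label{thm:length}
There are an absolute constant $c>0$ and $M_0=M_0(C_A)$ such that, for $M\ge M_0$, every $\kappa$-preconditioner has Kronecker rank at least $c\ln M/\ln(2\kappa)$.
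\end{theorem}

\begin{proof}
Fix a small absolute constant $t_0$ and let $t\in[M^{-1/4},t_0]$. Choose $k$ with $x_k\in[5t/4,7t/4]$, and let $\bar\mu^2=3t/2$. Lemma~\ref{lem:eig} with $w=M^{-1/2}$ shows that both $\bX$ and $\bY$ have an eigenvalue in $[t,2t]$ if $M$ is large.

Put $R=81\kappa^8$ and $t_a=t_0R^{1-a}$ for $1\le a\le n$, where $n$ is maximal with $t_n\ge M^{-1/4}$. Then $n\ge\ln M/(8\ln R)$ for large $M$. Take unit eigenvectors $\mathbf x_a$ of $\bX$ and $\mathbf y_a$ of $\bY$ with eigenvalues in $[t_a,2t_a]$, and set
\[
P_{ab}=\sqrt{t_at_b}\,\nF{\PS^T(\mathbf x_a\mathbf y_b^T)}^2 .
\]
The singular values of $\PS^T\JJ^{1/2}$ lie in $[\kappa^{-1},\kappa]$. Hence $P_{bb}\ge1/(4\kappa^2)$ and $P_{ab}\le\kappa^2R^{-|a-b|/2}$. It follows that $\sum_aP_{ab}\le2P_{bb}$.

Let $\PS\bW=\sum_{i=1}^m\mathbf A_i\bW\mathbf B_i^T$. Let $\mathbf G_a$ be $\sqrt{t_a}$ times the Gram matrix of the $m$ vectors $\mathbf A_i^T\mathbf x_a$, and let $\mathbf H_b$ be $\sqrt{t_b}$ times that of the vectors $\mathbf B_i^T\mathbf y_b$. Then $P_{ab}=\tr(\mathbf G_a\mathbf H_b)$. Put $\mathbf G=\sum_a\mathbf G_a$, with pseudoinverse $\mathbf G^+$. Since $\mathbf G_b\preceq\tr(\mathbf G^+\mathbf G_b)\,\mathbf G$, we obtain
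\[
P_{bb}\le\tr(\mathbf G^+\mathbf G_b)\sum_aP_{ab}\le2\tr(\mathbf G^+\mathbf G_b)P_{bb}.
\]
Thus $\tr(\mathbf G^+\mathbf G_b)\ge1/2$. Summing over $b$ gives $m\ge\rank\mathbf G\ge n/2$.
\end{proof}

For the two methods of \cite{BBS} and $\kappa\ge3$, the least Kronecker rank of a $\kappa$-preconditioner is therefore of exact order $1+\ln M/\ln\kappa$. This order is attained by \eqref{eq:T} with $Q=\kappa-1$.

\section{Application to manufactured solutions}\label{sec:examples}
In this section $\Psi$ is the sum \eqref{eq:bbs}, with $h$ and $\epsilon$ fixed, and $Q=2$. Constants may depend on these parameters, on those of the algorithm, on $C_A$ and on the problem, but not on the mesh or the tolerance.

\begin{corollary}\label{cor:beta}
Let the solution $u$ of \eqref{eq:rte} belong to $C^4(\overline\Omega)$ and satisfy \eqref{eq:nondeg}. If $\min\{M,1/\varepsilon\}$ is sufficiently large, then every $\bW$ with $\nF{\bW-\bW^*}\le\varepsilon$ satisfies
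\[
\rank\bW\ge c\ln^2\min\{M,1/\varepsilon\}.
\]
In particular, a bound $\sigma_k(\bW^*)\le c_1\exp(-c_2k^\beta)$ with fixed $c_1,c_2>0$ and $\beta>1/2$ fails along every sequence of discretizations with $M\to\infty$.
\end{corollary}

\begin{proof}
Put $L=\frac12\ln\min\{M,1/\varepsilon\}$. C\'ea's lemma and \eqref{eq:proj} give $\nW{u-\Psi(\JJ)\bW}\le C/M+\kappa\varepsilon\le e^{-L}$, so Theorem~\ref{thm:smooth} applies. The stated decay would give approximations of rank $O((\ln M)^{1/\beta})$ at accuracy $\varepsilon=1/M$.
\end{proof}

The corollary applies to every method that works in these variables. Changing the iteration or the truncation rule cannot avoid it.

\subsection{The rank-one test case}
The first test solution of \cite{BBS} is
\[
u_1(z,\mu)=\mu\cosh(\mu)\,e^{-z(1-z)}.
\]
It has $\partial_\mu\partial_zu_1(0,0)=-1$. By \eqref{eq:proj} and Theorems~\ref{thm:smooth}, \ref{thm:upper} and \ref{thm:stair}, there are $C,\eta_0>0$ such that
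\[
r(u_1,\eta)=1,\qquad r_\Psi(u_1,\eta)\asymp\ln^2(1/\eta),\qquad r_{\TT^{-1}}(u_1,\eta)\le2
\quad\text{for }C/M\le\eta\le\eta_0 .
\]
Run STSolve with $\varepsilon=C'/M$, where $C'$ is a sufficiently large constant. By Lemma~\ref{lem:iter}, the output rank has exact order $\ln^2M$ with the exponential sum. With \eqref{eq:T}, the ranks of all iterates stay bounded as $M\to\infty$.

For $\varepsilon=0.1/J$ and $128\le J=N\le1024$, output ranks of three and four are reported in \cite[Section 6.1]{BBS}. Corollary~\ref{cor:beta} shows that this sequence must eventually grow at least like $\ln^2J$.

\subsection{Solutions of higher and infinite rank}
Another test solution of \cite{BBS} is
\[
u_2(z,\mu)=2\sum_{k\ge1}e^{-k^2}\sin(k\pi z)\cos(k\pi\mu),
\]
for which $\partial_zu_2(0,0)>0$. Let $C/M\le\eta\le\eta_0$ again. Truncation and projection give $r(u_2,\eta)\le C\sqrt{\ln(1/\eta)}$, whereas $r_\Psi(u_2,\eta)\ge c\ln^2(1/\eta)$. Thus Gaussian decay of the singular values of $u_2$ yields at best root-exponential decay for $\bW^*$, uniformly in the mesh.

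The worst cases come from Theorem~\ref{thm:mult}, combined with Theorem~\ref{thm:upper}. Taking $\tau_i=1$ for $i\le r$ and $\tau_i=0$ otherwise gives a solution of rank $r$ with
\[
r_\Psi(u,\eta)\asymp r\ln^2(1/\eta)\quad\text{for }C/M\le\eta\le\eta_0(r),
\]
where the implied constants do not depend on $r$. For $\beta>0$, taking $\tau_i=\exp(-i^\beta)$ and $n=\lfloor(L/140)^{1/\beta}\rfloor$ gives a solution with
\[
r(u,\eta)\le C\big(\ln(1/\eta)\big)^{1/\beta},\qquad r_\Psi(u,\eta)\asymp\big(\ln(1/\eta)\big)^{2+1/\beta}
\quad\text{for }C/M\le\eta\le\eta_0(\beta).
\]
So if the decay hypothesis of \cite{BBS} is imposed on the solution in the energy norm, the exponent $1/\beta$ in the rank estimate has to be replaced by exactly $2+1/\beta$.

\section{Conclusions and possible extensions}\label{sec:conclusion}
A short, stable exponential sum can raise the rank needed at accuracy $\eta$ by a factor of order $\ln^2(1/\eta)$. It does so already for the rank-one test solution of \cite{BBS}. The preconditioner \eqref{eq:T} has Kronecker rank of the same order and reduces the factor to two, so that the ranks of the iterates become quasi-optimal with respect to the solution itself.

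These results have three limitations. First, the lower bounds of Section~\ref{sec:ranks} are asymptotic. Their constants come from a compactness argument, so they do not predict the ranks observed at practical tolerances. Second, they do not say that every solution loses the full factor, since a solution may already need large ranks in the energy norm. Third, Theorem~\ref{thm:stair} concerns the stored iterates. As in \cite{BBS}, applying the operator or transforming back produces intermediate ranks that are larger by logarithmic factors, and the constants depend on the optical parameters.

Theorem~\ref{thm:kernel} involves only the two spectra of a Kronecker sum, so it may also be useful for elliptic problems. We do not know whether it extends to sums with complex exponents, or to sums that violate the last inequality in \eqref{eq:stable} through cancellation.

\end{document}
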